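# A Short Proof of Strong Convergence of Viscosity Iterations to Common Zeros of m-Accretive Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the implicit and explicit convergence theorems of Qing, Cho, and Qin. The setting is a finite family of m-accretive mappings with a common zero, in a strictly convex reflexive Banach space with a weakly continuous duality map. As in their theorems, the residuals of the iterates are assumed to tend to zero. The parameters are positive in the implicit scheme and have divergent sum in the explicit one. The proof uses no demiclosedness principle, Opial property, or subdifferential inequality.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, $K\subset E$ is nonempty, closed, and convex, and
$$J(x)=\{x^*\in E^*:\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2\}$$
is the normalized duality map. A mapping is *nonexpansive* if it is $1$-Lipschitz, and $F(T)$ stands for the fixed point set of $T$. We fix a *contraction* $f:K\to K$ with Lipschitz constant $\alpha\in(0,1)$.

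If $T:K\to K$ is nonexpansive and $0<t\le1$, Banach's contraction principle gives exactly one $u_t\in K$ with
$$u_t=tf(u_t)+(1-t)Tu_t. \tag{1.1}$$
For constant $f$, the study of this path goes back to Browder [1].

**Theorem B.** *If $E$ is a Hilbert space, $F(T)\ne\emptyset$, and $f\equiv u$, then $u_t$ tends in norm, as $t\to0$, to the point of $F(T)$ nearest to $u$.*

Reich [2] proved the analogue for resolvents in reflexive spaces with a weakly continuous duality map. Moudafi [3] replaced the constant by a contraction, and Xu [4] carried this *viscosity method* over to uniformly smooth spaces.

A possibly multivalued operator $A$ in $E$ is *accretive* if, whenever $a\in Au$ and $b\in Av$, some $j\in J(u-v)$ satisfies $\langle a-b,j\rangle\ge0$. It is *m-accretive* if moreover $I+\lambda A$ is onto $E$ for all $\lambda>0$. We write $N(A)=A^{-1}(0)$ and $J_A=(I+A)^{-1}$. Iterations for a zero of one such operator are studied in [5, 6]. For operators $A_1,\dots,A_r$ with domains in $K$, Zegeye and Shahzad [7] worked with
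$$S_r=a_0I+a_1J_{A_1}+\cdots+a_rJ_{A_r},\qquad a_i\in(0,1),\quad\sum_{i=0}^ra_i=1; \tag{1.2}$$
see also [8, 9]. Qing, Cho, and Qin [10] considered the two schemes
$$x_n=\alpha_nf(x_n)+(1-\alpha_n)S_rx_n, \tag{1.3}$$
$$z_0\in K,\qquad z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)S_rz_n. \tag{1.4}$$

**Theorem QCQ** ([10, Theorems 3.1 and 3.2]). *Let $E$ be strictly convex and reflexive with a weakly continuous duality map, and let the $A_i$ be m-accretive with a common zero.*

(a) *If $\alpha_n\in(0,1]$ and $\|x_n-S_rx_n\|\to0$, then $\{x_n\}$ converges strongly to a common zero $x^*$ satisfying*
$$\langle (I-f)x^*,J(p-x^*)\rangle\ge0,\qquad p\in F(S_r). \tag{1.5}$$

(b) *If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\|z_n-S_rz_n\|\to0$, and $\{x_n\}$ converges strongly to a common zero $x^*$, then $z_n\to x^*$ and $x^*$ satisfies (1.5).*

The printed version of (a) also admits $\alpha_n=0$, and is then false; see Remark 3.3.

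The proof in [10] uses the demiclosedness principle to show that weak cluster points are fixed points. It also uses a subdifferential inequality for the integral of the gauge, a lemma on real recursions, and, in (b), an interchange of two limits. Colao, Leuştean, López, and Martín-Márquez [11, Theorem 3.1], who treat a variant of (1.1), identify weak cluster points through asymptotic centers and Opial's property.

In this paper we omit the identification of weak cluster points. We prove the variational inequality directly on the set $W$ of all weak limits of approximate fixed point sequences. Accretivity of $I-T$ gives an inequality between $u_t$ and each point of $W$. A weak cluster point of the path lies in $W$, so the same inequality makes it a strong cluster point. Both theorems then follow in a few lines, with no interchange of limits. In (b), neither $\alpha_n\to0$ nor the hypothesis on $\{x_n\}$ is needed for convergence.

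The individual devices are classical:

- Comparing the path with an approximate fixed point sequence is familiar from [4, 12], and occurs in [10, (3.20)].
- Passing from weak to strong convergence through the duality map goes back to [1, 2].
- Deducing convergence from an inequality such as (2.3) below is standard; see [11, 13].
- The end of the proof of Theorem 3.2 is the usual argument for Xu's recursion lemma [14], applied directly to the distances.
- Lemma 2.1 is from [7], and its convexity argument is Bruck's [15].

Our contribution is the arrangement of these devices around $W$ in Lemma 2.2. We have not compared it with the details of Reich's proof in [2], and claim no priority for the convergence of the path with constant $f$. Beyond the contraction principle, we use only textbook facts about weak convergence.

## 2. Preliminaries

The space $E$ is *strictly convex* if a convex combination of unit vectors with positive weights has norm one only when the vectors coincide.

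A *gauge* is a continuous increasing bijection $\varphi$ of $[0,\infty)$ onto itself. Its duality map $J_\varphi$ is defined by the conditions
$$\langle x,J_\varphi(x)\rangle=\|x\|\varphi(\|x\|),\qquad\|J_\varphi(x)\|=\varphi(\|x\|).$$
One says that $E$ has a *weakly continuous duality map* [16] if, for some gauge, $J_\varphi$ is single valued and $y_k\rightharpoonup y$ implies $J_\varphi(y_k)\to J_\varphi(y)$ weak\*. We assume this from now on.

By the definitions, $J_\varphi$ is odd and $J(x)$ is a positive multiple of $J_\varphi(x)$. Hence (1.5) may equally be written with $J_\varphi$. If $G:K\to E$ is $L$-Lipschitz, the definition also gives
$$\langle (I-G)x-(I-G)y,J_\varphi(x-y)\rangle\ge(1-L)\|x-y\|\varphi(\|x-y\|). \tag{2.1}$$

**Lemma 2.1.** *Let $A_1,\dots,A_r$ be m-accretive with domains in $K$. Each $J_{A_i}$ is a nonexpansive map of $E$ into $K$ with fixed point set $N(A_i)$, and $S_r:K\to K$ is nonexpansive. If $E$ is strictly convex and the $A_i$ have a common zero, then $F(S_r)=\bigcap_iN(A_i)$.*

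*Proof.* If $x\in u+A_iu$ and $y\in v+A_iv$, accretivity gives
$$\|u-v\|^2\le\langle x-y,J(u-v)\rangle\le\|x-y\|\,\|u-v\|.$$
So $J_{A_i}$ is single valued and nonexpansive, and $J_{A_i}x=x$ means $0\in A_ix$. Therefore $S_r$ is a nonexpansive self-map of $K$ fixing every common zero.

Conversely, let $S_rx=x$ and let $p$ be a common zero. The vectors $x-p,\ J_{A_1}x-p,\dots,J_{A_r}x-p$ have norm at most $\|x-p\|$, and their combination with weights $a_i$ is $x-p$. So all have norm $\|x-p\|$, and by strict convexity they coincide. Thus $J_{A_i}x=x$ for every $i$. ∎

The next lemma is the core of the proof.

**Lemma 2.2.** *Let $E$ be reflexive with a weakly continuous duality map $J_\varphi$, and let $T:K\to K$ be nonexpansive with $F(T)\neq\emptyset$. Then the path (1.1) is bounded, and there is $q\in F(T)$ such that*
$$(1-\alpha)\|u_t-q\|\varphi(\|u_t-q\|)\le\langle f(q)-q,J_\varphi(u_t-q)\rangle,\qquad 0<t\le1, \tag{2.2}$$
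*and, for every bounded sequence $\{y_n\}\subset K$ with $\|y_n-Ty_n\|\to0$,*
$$\limsup_{n\to\infty}\langle f(q)-q,J_\varphi(y_n-q)\rangle\le0. \tag{2.3}$$

*Proof.* Let $W$ be the set of weak limits of sequences $\{y_k\}\subset K$ with $\|y_k-Ty_k\|\to0$. Then $F(T)\subset W\subset K$, since $K$ is weakly closed.

By (1.1), $t(f(u_t)-u_t)=(1-t)(I-T)u_t$. So (2.1) with $G=T$ gives, for $y\in K$,
$$t\langle f(u_t)-u_t,J_\varphi(y-u_t)\rangle\le(1-t)\langle y-Ty,J_\varphi(y-u_t)\rangle .$$
Fix $t$ and let $y$ run through a sequence defining $w\in W$. That sequence is bounded, so the right side tends to zero. Weak continuity of $J_\varphi$ yields
$$\langle f(u_t)-u_t,J_\varphi(w-u_t)\rangle\le0,\qquad w\in W. \tag{2.4}$$
Combining this with (2.1) for $G=f$, we get
$$(1-\alpha)\|u_t-w\|\varphi(\|u_t-w\|)\le\langle f(w)-w,J_\varphi(u_t-w)\rangle,\qquad w\in W. \tag{2.5}$$

Taking $w\in F(T)$ in (2.5) shows that $\|u_t-w\|\le\|f(w)-w\|/(1-\alpha)$. Hence the path is bounded, and $u_t-Tu_t=t(f(u_t)-Tu_t)\to0$ as $t\to0$.

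By reflexivity, there are $t_k\to0$ and $q$ with $u_{t_k}\rightharpoonup q$. Then $q\in W$, so (2.5) gives (2.2). The right side of (2.2) tends to zero along $\{t_k\}$, so $u_{t_k}\to q$ in norm. By continuity, $Tq=q$. Letting $t=t_k\to0$ in (2.4), we obtain
$$\langle f(q)-q,J_\varphi(w-q)\rangle\le0,\qquad w\in W. \tag{2.6}$$

Finally, given $\{y_n\}$ as in the statement, choose a weakly convergent subsequence along which the upper limit in (2.3) is attained. Its weak limit $w$ lies in $W$, and the upper limit equals the left side of (2.6). ∎

## 3. Main Results

In Theorems 3.1 and 3.2, $q$ is the point given by Lemma 2.2 for $T=S_r$. It does not depend on $\{\alpha_n\}$. By Lemma 2.1 it is a common zero, and by (2.3) for constant sequences it solves (1.5). It is the only solution in $F(S_r)$: if $q'$ is another, adding the two inequalities gives $\langle(I-f)q-(I-f)q',J_\varphi(q-q')\rangle\le0$, so $q=q'$ by (2.1).

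**Theorem 3.1.** *Let $E$ be a strictly convex reflexive Banach space with a weakly continuous duality map. Let $K\subset E$ be nonempty, closed, and convex, and let $f:K\to K$ be a contraction. Let $A_1,\dots,A_r$ be m-accretive, with domains in $K$ and with a common zero. Suppose that $\{x_n\}\subset K$ satisfies (1.3) with $\alpha_n\in(0,1]$, and that $\|x_n-S_rx_n\|\to0$. Then $\{x_n\}$ converges strongly to $q$, the common zero that solves (1.5).*

*Proof.* We have $x_n=u_{\alpha_n}$, so $\{x_n\}$ is bounded. By (2.2) and (2.3),
$$\limsup_{n\to\infty}\,(1-\alpha)\|x_n-q\|\varphi(\|x_n-q\|)\le\limsup_{n\to\infty}\langle f(q)-q,J_\varphi(x_n-q)\rangle\le0.$$
Hence $x_n\to q$. ∎

We turn to the explicit scheme.

**Theorem 3.2.** *Let $E,K,f$, and $A_1,\dots,A_r$ be as in Theorem 3.1. Suppose that $\{z_n\}$ is given by (1.4) with $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$, and that $\|z_n-S_rz_n\|\to0$. Then $\{z_n\}$ converges strongly to $q$, the common zero that solves (1.5).*

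*Proof.* Put $d_n=\|z_n-q\|$ and $\gamma_n=(1-\alpha)\alpha_n$. The mapping $\alpha_nf+(1-\alpha_n)S_r$ is $(1-\gamma_n)$-Lipschitz and sends $q$ to $q+\alpha_n(f(q)-q)$. Thus
$$z_{n+1}-q=e_n+\alpha_n(f(q)-q),\qquad\|e_n\|\le(1-\gamma_n)d_n. \tag{3.1}$$
In particular $d_{n+1}\le\max\{d_n,\|f(q)-q\|/(1-\alpha)\}$, so $\{z_n\}$ is bounded.

Let $\varepsilon>0$. By (2.3), there is $N$ such that
$$\langle f(q)-q,J_\varphi(z_{n+1}-q)\rangle\le(1-\alpha)\varepsilon\varphi(\varepsilon),\qquad n\ge N.$$
If $n\ge N$ and $d_{n+1}>\varepsilon$, apply $J_\varphi(z_{n+1}-q)$ to (3.1) and divide by $\varphi(d_{n+1})>\varphi(\varepsilon)$. This gives $d_{n+1}\le(1-\gamma_n)d_n+\gamma_n\varepsilon$. So, whether or not $d_{n+1}>\varepsilon$,
$$(d_{n+1}-\varepsilon)^+\le(1-\gamma_n)(d_n-\varepsilon)^+,\qquad n\ge N,$$
where $s^+=\max\{s,0\}$. Since $\sum\gamma_n=\infty$, we have $\prod_{n\ge N}(1-\gamma_n)=0$. Hence $\limsup d_n\le\varepsilon$, and $\varepsilon$ was arbitrary. ∎

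Theorem 3.1 is part (a) of Theorem QCQ. In part (b), infinitely many $\alpha_n$ are positive, and $x_n\to x^*\in F(S_r)$ implies $\|x_n-S_rx_n\|\to0$. Theorem 3.1, applied along the indices with $\alpha_n>0$, shows that $x^*=q$. So (b) follows from Theorem 3.2.

**Remark 3.3.** When $\alpha_n=0$, equation (1.3) says only that $x_n$ is some point of $F(S_r)$. For example, $E=K=\mathbb R$, $r=1$, $A_1=0$, $f=0$, and $\alpha_n\equiv0$ allow $x_n=(-1)^n$. Zero parameters are harmless if there are only finitely many or if $F(S_r)=\{q\}$; then Theorem 3.1 applies to the remaining terms. In every other case one may take $x_n=p$ at the zero indices, for a fixed $p\in F(S_r)\setminus\{q\}$, and the conclusion fails. Thus nothing valid is lost by requiring $\alpha_n>0$.

Strict convexity entered only in the description of $F(S_r)$. The proofs of Theorems 3.1 and 3.2 therefore apply, without it, to any nonexpansive $T:K\to K$ with a fixed point. Taking $T=J_A$ gives the results for a single operator.

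**Corollary 3.4.** *Let $E$ be reflexive with a weakly continuous duality map, and let $K$ and $f$ be as above. Let $A$ be m-accretive with domain in $K$ and $N(A)\ne\emptyset$. If $\alpha_n\in(0,1]$, $x_n=\alpha_nf(x_n)+(1-\alpha_n)J_Ax_n$, and $\|x_n-J_Ax_n\|\to0$, then $\{x_n\}$ converges strongly to a zero of $A$.*

**Corollary 3.5.** *Let $E,K,f$, and $A$ be as in Corollary 3.4, and let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$. If $z_0\in K$, $z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)J_Az_n$, and $\|z_n-J_Az_n\|\to0$, then $\{z_n\}$ converges strongly to the same zero of $A$.*

## References

[1] F. E. Browder, "Convergence of approximants to fixed points of nonexpansive non-linear mappings in Banach spaces," *Archive for Rational Mechanics and Analysis*, vol. 24, pp. 82–90, 1967.

[2] S. Reich, "Approximating zeros of accretive operators," *Proceedings of the American Mathematical Society*, vol. 51, pp. 381–384, 1975.

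[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *Journal of Mathematical Analysis and Applications*, vol. 241, pp. 46–55, 2000.

[4] H.-K. Xu, "Viscosity approximation methods for nonexpansive mappings," *Journal of Mathematical Analysis and Applications*, vol. 298, pp. 279–291, 2004.

[5] H.-K. Xu, "Strong convergence of an iterative method for nonexpansive and accretive operators," *Journal of Mathematical Analysis and Applications*, vol. 314, pp. 631–643, 2006.

[6] R. Chen and Z. Zhu, "Viscosity approximation fixed points for nonexpansive and m-accretive operators," *Fixed Point Theory and Applications*, vol. 2006, Article ID 81325, 2006.

[7] H. Zegeye and N. Shahzad, "Strong convergence theorems for a common zero of a finite family of m-accretive mappings," *Nonlinear Analysis*, vol. 66, pp. 1161–1169, 2007.

[8] Y. J. Cho and X. Qin, "Viscosity approximation methods for a family of m-accretive mappings in reflexive Banach spaces," *Positivity*, vol. 12, pp. 483–494, 2008.

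[9] J.-M. Chen, L.-J. Zhang, and T.-G. Fan, "Viscosity methods of approximation for a common solution of a finite family of accretive operators," *East Asian Mathematical Journal*, vol. 27, pp. 11–21, 2011.

[10] Y. Qing, S. Y. Cho, and X. Qin, "Convergence of iterative sequences for common zero points of a family of m-accretive mappings in Banach spaces," *Fixed Point Theory and Applications*, vol. 2011, Article ID 216173, 2011.

[11] V. Colao, L. Leuştean, G. López, and V. Martín-Márquez, "Alternative iterative methods for nonexpansive mappings, rates of convergence and applications," arXiv:0905.4836.

[12] N. Shioji and W. Takahashi, "Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces," *Proceedings of the American Mathematical Society*, vol. 125, pp. 3641–3645, 1997.

[13] J.-P. Chancelier, "Iterative schemes for computing fixed points of nonexpansive mappings in Banach spaces," arXiv:0712.1172.

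[14] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[15] R. E. Bruck, "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[16] F. E. Browder, "Convergence theorems for sequences of nonlinear operators in Banach spaces," *Mathematische Zeitschrift*, vol. 100, pp. 201–225, 1967.
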